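# On the Tracy–Widom law in reduced-rank regression with heavy-tailed predictors and noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multivariate regression in which the numbers of observations, predictors and responses grow proportionally. Kargin showed that, for Gaussian data and a zero coefficient matrix, the largest singular value of the least squares estimator has a Tracy–Widom limit. We find all pairs of standardized entry distributions for which this is true: the tail of the noise must be $o(t^{-4})$ and the tail of the predictors must be $o(t^{-10/3})$. If a deterministic shift is allowed, the exponent $10/3$ becomes $8/3$. If the centering is computed from the design, a finite variance of the predictors suffices. We also describe the Gaussian fluctuations that appear for heavier predictors. Finally, under the same condition on the noise, we extend the limit theorems to low-rank coefficient matrices, which justifies Tracy–Widom rank selection.

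## 1. Introduction

We study the regression
$$Y=XA+U,$$
where $X$ is an $N\times p$ matrix of predictors, $Y$ is an $N\times r$ matrix of responses, and $U$ is noise. In the reduced-rank model of Anderson (1951) [1] and Izenman (1975) [10], the coefficient matrix has the form
$$A=\sum_{j=1}^s\theta_ju_jv_j^*,\tag{1}$$
with deterministic orthonormal systems $\{u_j\}$ and $\{v_j\}$. We keep $s$ and the numbers $\theta_j>0$ fixed.

**Assumption A1.** *The dimensions $p$ and $r$ are defined for every large $N$, and $N/p\to1+\lambda>1$, $N/r\to\mu\in(0,\infty)$.*

**Assumption A2.** *The matrices $X$ and $U$ are independent. Their entries are i.i.d. copies of real random variables $\xi$ and $\zeta$, respectively, which have mean $0$ and variance $1$ and do not depend on $N$.*

Under these assumptions $X$ has full rank with probability tending to one, and on that event we set
$$\widehat A=(X^*X)^{-1}X^*Y,\qquad \widehat Y=X\widehat A .$$

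Kargin (2015) [12, Theorem 2.2] proved that if $A=0$ and the data are Gaussian, then the largest singular values of $\widehat A$ and $\widehat Y$ have Tracy–Widom limits. He based rank selection rules on this theorem and left its extension to $A\ne0$ open. We ask for which $\xi$ and $\zeta$ the theorem is true, what replaces it otherwise, and whether the rules are valid when $A\neq0$.

Several later results are close to these questions. Han, Pan and Zhang (2016) [9] proved the Tracy–Widom law for Fisher matrices whose entries have all moments. Their result covers $\widehat A$ when the noise is Gaussian and $\xi$ has all moments; see also Han, Pan and Yang (2018) [8]. Following Lee and Yin (2014) [13], Ding and Yang (2018) [5] showed that a tail $o(t^{-4})$ is necessary and sufficient for sample covariance matrices with diagonal population. Yang (2019) [18] proved sufficiency for general populations, which gives sufficiency for $\widehat Y$ when $A=0$.

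The exponents $8/3$ and $10/3$ were found by Bao, Lee and Xu (2023) [2] for a different statistic, the smallest eigenvalue of $X^*X$. They assume symmetric, absolutely continuous entries with a precise power tail. For regularly varying tails, Gaussian limits of resolvent traces are due to Benaych-Georges and Maltsev (2016) [4] and Malysheva (2023) [14].

We obtain necessary and sufficient conditions for $\widehat A$, and for Fisher matrices, with no assumption of symmetry, smoothness or regular variation. As in [9], we condition on $X$ and study the resulting random spectral edge. In [9] its deviation from the deterministic edge is negligible. Here we determine its bias and its fluctuations from a finite variance alone.

Section 2 states the results, Section 3 proves them, and Section 4 concludes. Appendix A contains the estimates for the resolvent of $X^*X$.

## 2. Major results

### 2.1. Tests of the null hypothesis

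Put $c=p/N$, $d=r/N$ and $S=X^*X/N$. Define $\phi_1,\phi_2\in(0,\pi/2)$ and $\psi$ by
$$\sin^2\phi_1=\frac p{N+r},\qquad \sin^2\phi_2=\frac r{N+r},\qquad\psi=\phi_1+\phi_2 .$$
Since $p<N$, we have $\psi<\pi/2$. Let
$$E_N=\tan^2\psi,\qquad \sigma_N^3=\frac{16}{(N+r)^2\sin^2 2\psi\,\sin2\phi_1\sin2\phi_2},\qquad \kappa=\frac{\sin\psi}{\sqrt c}.$$
Write $l_{\widehat A,i}$ and $l_{\widehat Y,i}$ for the squared singular values in decreasing order. Kargin's statistics are
$$s_{\widehat A,i}=\frac{\log l_{\widehat A,i}-\log E_N}{\sigma_N},\qquad 
s_{\widehat Y,i}=\frac{l_{\widehat Y,i}-(\sqrt p+\sqrt r)^2}{(\sqrt p+\sqrt r)(p^{-1/2}+r^{-1/2})^{1/3}} .$$
In [12] the dimensions are adjusted by $1/2$ or $1$, which affects none of our statements. We also use a centering computed from the design:
$$E_X=\min_{0<z<\lambda_{\min}(S)}\Big\{\frac dz+\frac1N\operatorname{Tr}(S-z)^{-1}\Big\},\qquad 
\widetilde s_{\widehat A,i}=\frac{\log l_{\widehat A,i}-\log E_X}{\sigma_N}.$$

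We write $\xi\in\mathcal T_\alpha$ if $t^\alpha\,\mathbb P(|\xi|>t)\to0$ as $t\to\infty$. The real Tracy–Widom law is denoted by $\mathrm{TW}_1$, and its distribution function by $F_1$.

**Theorem 2.1.** *Suppose that A1 and A2 hold and that $A=0$.*

*(i) $s_{\widehat A,1}\Rightarrow \mathrm{TW}_1$ if and only if $\zeta\in\mathcal T_4$ and $\xi\in\mathcal T_{10/3}$.*

*(ii) There are deterministic $t_N$ with $s_{\widehat A,1}-t_N\Rightarrow\mathrm{TW}_1$ if and only if $\zeta\in\mathcal T_4$ and $\xi\in\mathcal T_{8/3}$.*

*(iii) $\widetilde s_{\widehat A,1}\Rightarrow\mathrm{TW}_1$ if and only if $\zeta\in\mathcal T_4$. The same is true of $s_{\widehat Y,1}$.*

The next theorem describes what happens for every $\xi$ without a fourth moment. Define
$$\chi=\frac{\xi^2}{1+\kappa\xi^2/N},\qquad b_N=1-\mathbb E\chi,\qquad \nu_N=\frac{\mathbb E\chi^2}{Np}.$$

**Theorem 2.2.** *Suppose that A1 and A2 hold, $A=0$, $\zeta\in\mathcal T_4$ and $\mathbb E\xi^4=\infty$. There are deterministic $\bar b_N=(1+o(1))b_N$ such that*
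$$s_{\widehat A,1}=\widetilde s_{\widehat A,1}+\frac{\bar b_N+\sqrt{\nu_N}\,Z_N}{\sigma_N},$$
*where $Z_N$ is a function of $X$ and $(\widetilde s_{\widehat A,1},Z_N)\Rightarrow\mathrm{TW}_1\otimes\mathcal N(0,1)$.*

**Remarks.** 1. Suppose that $\mathbb P(|\xi|>t)\sim Ct^{-\alpha}$ with $2<\alpha<4$. Integration by parts shows that $N^{\alpha/2-1}b_N$ and $N^{\alpha/2}\nu_N$ have positive limits. Since $\sigma_N\asymp N^{-2/3}$, there are five regimes.

| Tail index | Behaviour of $s_{\widehat A,1}$ |
|---|---|
| $\alpha>10/3$ | $\mathrm{TW}_1$ |
| $\alpha=10/3$ | $\mathrm{TW}_1$ plus a positive constant |
| $8/3<\alpha<10/3$ | $\mathrm{TW}_1$ plus a diverging shift |
| $\alpha=8/3$ | $\mathrm{TW}_1$ plus an independent Gaussian and a diverging shift |
| $\alpha<8/3$ | a Gaussian of order $N^{2/3-\alpha/4}$ plus a larger shift |

For example, let the predictors be standardized Student variables with three degrees of freedom. Then the test based on $s_{\widehat A,1}$ rejects a true null hypothesis with probability tending to one. The test based on $\widetilde s_{\widehat A,1}$ has the nominal asymptotic level.

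2. Let $U_0$ be a $p\times r$ matrix of i.i.d. copies of $\zeta$, independent of $X$. Both theorems remain true if $l_{\widehat A,1}$ is replaced by the largest eigenvalue of the Fisher matrix $(X^*X)^{-1}U_0U_0^*$; the proofs below cover this case. For i.i.d. real entries, this replaces the assumption of all moments in [9, Theorem 2.1(i)] by a necessary and sufficient condition.

### 2.2. Selection of the rank

Define the thresholds
$$\bar\theta_A=\lim_{N\to\infty}\frac{\sqrt{\tan\phi_1\tan\phi_2}}{\cos\psi},\qquad \bar\theta_Y=\lim_{N\to\infty}(cd)^{1/4}.$$
A superscript $0$ marks a statistic computed from the same $X$ and $U$ with $A$ replaced by $0$.

**Theorem 2.3.** *Suppose that A1 and A2 hold, $\zeta\in\mathcal T_4$, and $A$ is given by (1). Assume that no $\theta_j$ equals $\bar\theta_A$ and that exactly $k$ of them exceed it. Then*
$$\widetilde s_{\widehat A,k+1}-\widetilde s^{\,0}_{\widehat A,1}=s_{\widehat A,k+1}-s^0_{\widehat A,1}\to0\quad\text{in probability}.$$
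*If $k\ge1$, then $\widetilde s_{\widehat A,k}\ge N^{1/6}/C$ with probability tending to one, for some constant $C$. The same statements hold for $s_{\widehat Y,i}$, with $\bar\theta_Y$ in place of $\bar\theta_A$.*

Thus all the limit laws of Section 2.1 carry over to the first singular value after the outliers. Together with Theorem 2.1(iii), this gives the following.

**Corollary 2.4.** *In the setting of Theorem 2.3, let $\widehat k=\#\{i:\widetilde s_{\widehat A,i}>t\}$. For fixed $t$,*
$$\mathbb P(\widehat k<k)\to0,\qquad \mathbb P(\widehat k=k)\to F_1(t).$$
*If $t\to\infty$ and $t=o(N^{1/6})$, then $\mathbb P(\widehat k=k)\to1$. The same holds for the rule based on $s_{\widehat Y,i}$.*

## 3. Proofs of the main results

We abbreviate "with probability tending to one" to "w.h.p."

### 3.1. Known results

Let $\Sigma\ge0$ be a deterministic $N\times N$ matrix and put $W=\Sigma^{1/2}U/\sqrt r$. For Fisher matrices, take $\Sigma$ of size $p\times p$ and $U_0$ in place of $U$. The function
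$$f(\omega)=\frac1\omega+\frac1r\operatorname{Tr}\Sigma(1-\omega\Sigma)^{-1},\qquad0<\omega<\|\Sigma\|^{-1},$$
is strictly convex. Let $\omega_*$ be its minimizer and put $\varrho=\sqrt{f(\omega_*)}$.

Fix a small $\tau>0$. We call $\Sigma$ *regular* if $\|\Sigma\|\le1/\tau$, at least $\tau N$ of its eigenvalues exceed $\tau$, and $\omega_*\|\Sigma\|\le1-\tau$. Then $\omega_*$, $\varrho$ and $f''(\omega_*)$ are bounded above and away from zero. Hence the edge regularity conditions of [7, Definition 2.6] and [18, (2.18)] hold. In the notation of [18], the second covariance matrix is the identity, so no third-moment condition is needed.

**(F1)** (Yang [18, Theorem 2.7], with Fan and Johnstone [7] for the Gaussian case.) *If $\Sigma$ is regular and $\zeta\in\mathcal T_4$, then*
$$r^{2/3}\big(f''(\omega_*)/2\big)^{-1/3}\big(\|W\|^2-\varrho^2\big)\Rightarrow \mathrm{TW}_1.$$

For the next statement, write
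$$\mathcal H(M)=\begin{pmatrix}0&M\\M^*&0\end{pmatrix},\qquad 
\Pi=\begin{pmatrix}\varrho^{-1}(1-\omega_*\Sigma)^{-1}&0\\0&\varrho\,\omega_*I_r\end{pmatrix}.$$

**(F2)** (Yang [18, Theorems 3.6 and 3.8, Lemma 2.6].) *Let $U'$ have i.i.d. entries with mean $0$, variance $1$, modulus $O(N^{0.48})$, third absolute moment $O(1)$ and fourth moment $O(\log N)$. Let $\Sigma$ be regular, $W'=\Sigma^{1/2}U'/\sqrt r$ and $H=\mathcal H(W')$.*

*(a) For every deterministic unit vector $a$, outside an event whose probability is smaller than any power of $N$,*
$$\sup_{|x-\varrho|\le N^{-1/2}}\big|a^*\big[(H-x-iN^{-3/4})^{-1}+\Pi\big]a\big|\le N^{-0.01}.$$

*(b) W.h.p., $\big|\|W'\|-\varrho\big|\le N^{-0.66}$, and at most $N^{0.03}$ singular values of $W'$ exceed $\varrho-N^{-0.65}$.*

Part (a) is a special case of the anisotropic local law. In this range its error is $N^{o(1)}(N^{-0.02}+N^{-1/4})$, and its deterministic term is $-\Pi+O(N^{-1/4})$. Part (b) follows from eigenvalue rigidity on the scale $N^{o(1)}j^{-1/3}N^{-2/3}$.

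These statements hold along every sequence of regular matrices. They therefore hold uniformly over such matrices and can be applied conditionally on $X$.

**(F3)** (The Marchenko–Pastur theorem, and Tikhomirov [17, Theorem 1].) *Under A1 and A2, the empirical spectral distribution of $S$ converges to the Marchenko–Pastur law, and $\lambda_{\min}(S)-(1-\sqrt c)^2\to0$, both in probability.*

**(F4)** (Seginer [15].) *The expected operator norm of a matrix with i.i.d. centered entries is at most an absolute constant times the expected maximum of the Euclidean norms of its rows and columns.*

### 3.2. The edge determined by the design

Let $G(z)=(S-z)^{-1}$ and $m_N=p^{-1}\operatorname{Tr}G$. Let $m(z)=\int(t-z)^{-1}\mathrm{MP}_c(dt)$, where $\mathrm{MP}_c$ is the Marchenko–Pastur law with mean $1$ and ratio $c$. The Marchenko–Pastur equation can be written as
$$q:=\frac m{1+cm}=1+zm,\qquad\text{or}\qquad zq=(q-1)(1-cq).\tag{2}$$
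On $(0,(1-\sqrt c)^2)$, the function $q$ increases from $1$ to $c^{-1/2}$. Put $\Phi(z)=d/z+cm(z)$.

**Lemma 3.1.** *On this interval $\Phi$ has a unique minimizer $z_*$. At $z_*$,*
$$q=\kappa,\qquad cq'=\Phi=E_N,\qquad \Phi''=2N^2\sigma_N^3E_N^3,\qquad z_*\kappa=\cos^2\psi\,\frac{\tan\phi_2}{\tan\phi_1}.$$

**Proof.** We have $\sqrt c=\sin\phi_1/\cos\phi_2$ and $\sqrt d=\tan\phi_2$. The addition formulas give
$$\kappa-1=\frac{\cos\psi\sin\phi_2}{\sin\phi_1},\qquad1-c\kappa=\frac{\cos\psi\cos\phi_1}{\cos\phi_2}.$$
In particular $1<\kappa<c^{-1/2}$ and $(\sin\psi-\sqrt c)^2=d\cos^2\psi$. By (2), $\Phi=(d-c+cq)/z$. Expanding and using the last identity, we obtain
$$\Phi-E_N=\frac{c\,(q-\kappa)^2}{zq\cos^2\psi}.$$
This identifies $z_*$ and $\Phi(z_*)$, and (2) gives $z_*\kappa$. Also $q'=q^2/(1-cq^2)$, which equals $E_N/c$ at $z_*$. Therefore $\Phi''(z_*)/2=E_N^2/(cz_*\kappa\cos^2\psi)$. It remains to substitute
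$$cz_*\kappa=\tfrac14(1+d)^2\cos^2\psi\,\sin2\phi_1\sin2\phi_2.\qquad\square$$

Put $y=\min(1,\xi^2/N)$. The definitions give
$$b_N\asymp\mathbb E\,\xi^2y\to0,\qquad\nu_N\asymp\mathbb Ey^2,\qquad 
\frac1N\lesssim\sqrt{\nu_N}\lesssim\sqrt{b_N/N}\lesssim b_N.\tag{3}$$
If $\mathbb E\xi^4<\infty$, then $b_N=O(1/N)$. Otherwise $N^2\nu_N\to\infty$ and $Nb_N\to\infty$.

Fix a small closed disc $\mathbb D$ centered at $\lim z_*$, whose real diameter lies inside $(0,\lim(1-\sqrt c)^2)$. We choose it so that $\operatorname{Re}q\ge1/2$ near $\mathbb D$ for large $N$. Let $\mathbb D'$ be the concentric disc of half the radius. Define
$$h(t,z)=\frac{q't}{1+qt},\qquad \mathcal B(z)=qq'\,\mathbb E\frac{\xi^4}{N+q\xi^2},$$
$$L(z)=-\frac1p\sum_{i,j}\Big[h(X_{ij}^2/N,z)-\mathbb Eh(\xi^2/N,z)\Big].$$
The following proposition is proved in Appendix A.

**Proposition 3.2.** *There are deterministic functions $\bar m_N$, analytic near $\mathbb D'$ and real on the real axis, such that uniformly on $\mathbb D'$,*
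$$\bar m_N=m+\mathcal B+o(b_N)+O(N^{-1}),\qquad m_N=\bar m_N+L+o_P(\sqrt{\nu_N})+O_P(N^{-1}).$$
*Also uniformly on $\mathbb D'$, we have $\mathcal B=O(b_N)$, $L=O_P(\sqrt{\nu_N})$, and $u^*Gu-m=o_P(1)$ for every deterministic unit vector $u$. For such $u$, $u^*Su\to1$ in probability.*

Let $\Phi_X=d/z+cm_N$ and $\bar\Phi=d/z+c\bar m_N$. By Proposition 3.2 and Cauchy's estimates, the bounds
$$\bar\Phi-\Phi=O(b_N),\qquad \Phi_X-\bar\Phi=O_P(\sqrt{\nu_N})$$
hold, together with the same bounds for two derivatives, in a fixed neighbourhood of $\lim z_*$.

On the real part of this neighbourhood, $\Phi''$ is bounded away from zero. Hence $\bar\Phi$ has a real critical point $\bar z=z_*+O(b_N)$, and w.h.p. $\Phi_X$ has a real critical point $z_X=\bar z+O_P(\sqrt{\nu_N})$. By convexity, $E_X=\Phi_X(z_X)$. With $\bar E=\bar\Phi(\bar z)$, Taylor's formula gives
$$\bar E=\bar\Phi(z_*)+O(b_N^2),\qquad 
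E_X-\bar E=(\Phi_X-\bar\Phi)(z_*)+O_P(\nu_N+b_N\sqrt{\nu_N}).$$

Let $\chi_{ij}$ be $\chi$ evaluated at $X_{ij}$. Lemma 3.1 shows that
$$c\,\mathcal B(z_*)=E_Nb_N,\qquad cL(z_*)=-\frac{E_N}{Np}\sum_{i,j}(\chi_{ij}-\mathbb E\chi).$$
Set $\bar b_N=\log(\bar E/E_N)$. Then $\bar b_N=(1+o(1))b_N+O(1/N)$, and
$$\log\frac{E_X}{E_N}=\bar b_N-\frac1{Np}\sum_{i,j}(\chi_{ij}-\mathbb E\chi)+o_P(\sqrt{\nu_N})+O_P(N^{-1}).\tag{4}$$

### 3.3. Proofs of Theorems 2.1 and 2.2

Let $O=X(X^*X)^{-1/2}$, which has orthonormal columns. Put $\Sigma_A=d\,OS^{-1}O^*$ and $\Sigma_Y=OO^*$. Then
$$O\widehat A=OA+\frac{\Sigma_A^{1/2}U}{\sqrt r},\qquad 
\frac{\widehat Y}{\sqrt r}=\frac{XA}{\sqrt r}+\frac{\Sigma_Y^{1/2}U}{\sqrt r}.\tag{5}$$

For $\Sigma_A$ we have $f(\omega)=\Phi_X(d\omega)$. So $\omega_*=z_X/d$, $\varrho^2=E_X$ and $\omega_*\|\Sigma_A\|=z_X/\lambda_{\min}(S)$. By (F3), $\Sigma_A$ is regular w.h.p. if $\tau$ is small. The Fisher matrix corresponds to $\Sigma=dS^{-1}$, which has the same $f$. The projection $\Sigma_Y$ is regular, with $\omega_*=(1+\sqrt{p/r})^{-1}$.

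**Sufficiency and Theorem 2.2.** Let $A=0$ and $\zeta\in\mathcal T_4$. By Lemma 3.1, the scale factor in (F1) for $\Sigma_A$ is
$$N^{2/3}\big(\Phi_X''(z_X)/2\big)^{-1/3}=\frac{1+o_P(1)}{\sigma_NE_X}.$$
Consequently, for every $t$,
$$\mathbb P(\widetilde s_{\widehat A,1}\le t\mid X)\to F_1(t)\quad\text{in probability}.\tag{6}$$
For $\Sigma_Y$, the variable in (F1) is exactly $s_{\widehat Y,1}$. This proves sufficiency in (iii).

Suppose that $\mathbb E\xi^4=\infty$. Then $\mathbb E\chi^2\to\infty$ while $\mathbb E\chi\le1$, so the normalized sum in (4) has variance $(1+o(1))\nu_N$. Its terms are independent and bounded by $C/N=o(\sqrt{\nu_N})$. By Lindeberg's theorem and (4),
$$Z_N:=\frac{\log(E_X/E_N)-\bar b_N}{\sqrt{\nu_N}}\Rightarrow\mathcal N(0,1).$$
Since $Z_N$ is a function of $X$, (6) gives the joint limit. This proves Theorem 2.2.

Next, we have
$$\mathbb Ey^2=\frac1{N^2}\int_0^{\sqrt N}4t^3\,\mathbb P(|\xi|>t)\,dt,\qquad 
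\mathbb E\xi^2y=N\,\mathbb Ey^2+\int_{\sqrt N}^\infty2t\,\mathbb P(|\xi|>t)\,dt,$$
and $\mathbb Ey^2\ge\mathbb P(|\xi|>\sqrt N)$. Together with (3), these relations give
$$\nu_N=o(N^{-4/3})\iff\xi\in\mathcal T_{8/3},\qquad 
b_N=o(N^{-2/3})\iff\xi\in\mathcal T_{10/3}.\tag{7}$$
Sufficiency in (i) and (ii) now follows from (3), (4), (6) and (7), with $t_N=\bar b_N/\sigma_N$ in (ii).

**Necessity of the condition on $\zeta$.** As in [13, 5], a single large entry creates an outlier. To exclude all deterministic shifts, we also need an upper bound on the same scale.

**Lemma 3.3.** *Let $\zeta\notin\mathcal T_4$. There are $\delta>0$ and, for infinitely many $N$, numbers $x_N\ge1$ such that for every regular $\Sigma$,*
$$\mathbb P(\|W\|\le x_N)\ge\delta,\qquad\mathbb P(\|W\|\ge2x_N)\ge\delta.$$

**Proof.** Let $P_t=\mathbb P(|\zeta|\ge t)$. There are a constant $C$ and arbitrarily large $t$ such that
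$$t^4P_t\ge 1/C,\qquad x^4P_x\le Ct^4P_t\quad\text{for all }0<x\le t .$$
If $t^4P_t$ is bounded, this follows from its positive upper limit. If it is unbounded, take near-maximizers over growing intervals $[0,T]$.

Fix a small $\varepsilon>0$; the constants below do not depend on it. For such $t$, put $N=\lceil(\varepsilon/P_t)^{1/2}\rceil$. Then $N^2P_t\to\varepsilon$, $N\le C\sqrt\varepsilon\,t^2$, and $P_x\le C\varepsilon t^4N^{-2}x^{-4}$ for $x\le t$.

Let $\zeta'=\zeta1_{|\zeta|<t}$, and let $\widetilde U$ be the matrix truncated in this way. It equals $U$ with probability at least $1-C\varepsilon$. Integrating the tail bound gives
$$\mathbb E\zeta'^6\le C\varepsilon t^6N^{-2},\qquad\mathbb E\zeta'^4\le Ct^4N^{-2}\log N,$$
where for the second bound we split the integral at $t/\sqrt N$. By Rosenthal's inequality, for large $N$ each row or column $R$ of $\widetilde U$ satisfies
$$\mathbb E\big|\|R\|^2-\mathbb E\|R\|^2\big|^3\le CN\,\mathbb E\zeta'^6+C(N\,\mathbb E\zeta'^4)^{3/2}\le C\varepsilon t^6/N .$$
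Hence $\mathbb E\max_R\|R\|^2\le CN+C\varepsilon^{1/3}t^2\le C\varepsilon^{1/3}t^2$. Since $|\mathbb E\zeta'|\le1/t$, we also have $\|\mathbb E\widetilde U\|\le CN/t\le C\sqrt\varepsilon\,t$. By (F4) and Markov's inequality,
$$\mathbb P\big(\|W\|\le C\varepsilon^{1/6}t/\sqrt N\big)\ge1/2 .$$

For the lower bound, regularity provides at least $N/C$ indices $i$ with $\Sigma_{ii}\ge1/C$. For these $i$ and all $j$, consider the events
$$\Big\{|U_{ij}|\ge t,\ \sum_{l\ne i}U_{lj}^2\le2N\Big\}.$$
Each has probability at least $P_t/2$. Events in the same column are disjoint because $t^2>2N$, and different columns are independent. So their union has probability at least $\varepsilon/C$.

On this union, $\sqrt r\,\|W\|\ge t/C-C\sqrt N$. For small $\varepsilon$ it follows that $\|W\|\ge t/(C_1\sqrt N)$. Take $x_N=t/(2C_1\sqrt N)$, and decrease $\varepsilon$ if necessary. $\square$

Apply the lemma conditionally on $X$. If $\zeta\notin\mathcal T_4$, then neither $\log l_{\widehat A,1}$ nor $l_{\widehat Y,1}/r$ is within $o_P(1)$ of any deterministic sequence. On the other hand, $\log(E_X/E_N)=o_P(1)$ by (4). So every convergence in Theorem 2.1 forces $\zeta\in\mathcal T_4$.

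**Necessity of the conditions on $\xi$.** Suppose that $s_{\widehat A,1}-t_N\Rightarrow\mathrm{TW}_1$. Then $\zeta\in\mathcal T_4$, and we may assume that $\mathbb E\xi^4=\infty$. By Theorem 2.2,
$$s_{\widehat A,1}-t_N=\widetilde s_{\widehat A,1}+\alpha_N+\beta_NZ_N,\qquad 
\alpha_N=\frac{\bar b_N}{\sigma_N}-t_N,\quad\beta_N=\frac{\sqrt{\nu_N}}{\sigma_N}.$$
Tightness implies that $\alpha_N$ and $\beta_N$ are bounded. For any limit point $(\alpha,\beta)$, we have $\mathrm{TW}_1*\mathcal N(\alpha,\beta^2)=\mathrm{TW}_1$. Comparing means and variances gives $\alpha=\beta=0$.

Thus $\nu_N=o(N^{-4/3})$. If $t_N=0$, then also $b_N=o(N^{-2/3})$. By (7), Theorem 2.1 is proved. $\square$

### 3.4. Proof of Theorem 2.3

We show that the singular values after the outliers stick to those of the noise. Results of this type appear in [3, 6, 16], and the resampling of large entries follows [13, 5, 18]. We write $\mathrm{sv}_i$ for the $i$-th largest singular value.

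**Lemma 3.4.** *Let $\zeta\in\mathcal T_4$, let $\Sigma$ be regular, and let $D_0$ be deterministic with bounded rank and norm. Suppose that the singular values of*
$$M_0=\sqrt{\omega_*}\,(1-\omega_*\Sigma)^{-1/2}D_0$$
*are bounded away from $1$ and that exactly $k$ of them exceed $1$. Then w.h.p.*
$$\big|\mathrm{sv}_{k+1}(D_0+W)-\|W\|\big|\le2N^{-0.7},$$
*and, if $k\geq 1$, $\mathrm{sv}_k(D_0+W)\ge\varrho+\tfrac12N^{-1/2}$.*

**Proof.** *Step 1: removing large entries.* Put $T=N^{0.48}$ and $\mathcal I=\{(i,j):|U_{ij}|>T\}$. Replace the entries in $\mathcal I$ by independent copies of $\zeta$ conditioned on $|\zeta|\le T$. The resulting matrix has i.i.d. entries and is independent of $\mathcal I$.

Since $\zeta\in\mathcal T_4$, the new entries have mean $O(T^{-3})$ and variance $1+O(T^{-2})$. Standardizing them gives a matrix $U'$ as in (F2). The standardization changes the operator by $O_P(\sqrt N\,T^{-3}+T^{-2})$, so in operator norm
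$$W=W'+D_1+O_P(N^{-0.9}),\qquad D_1=\sum_{(i,j)\in\mathcal I}\delta_{ij}\Sigma^{1/2}e_ie_j^*.\tag{8}$$
The condition $\zeta\in\mathcal T_4$ also gives $|\mathcal I|\le N^{0.08}$ w.h.p. and $\max|\delta_{ij}|\le2\max|U_{ij}|/\sqrt r=o_P(1)$.

Write $\mathcal H(D_0)=J_0\Theta_0J_0^*$, where the columns of $J_0$ are an orthonormal basis of the range. Write $\mathcal H(D_1)=J_1\Theta_1J_1^*$, where $J_1$ has the two columns $(\Sigma^{1/2}e_i,0)$ and $(0,e_j)$ for each $(i,j)\in\mathcal I$. Then $\|\Theta_1\|=o_P(1)$. Let $J=(J_0,J_1)$.

*Step 2: a resolvent bound.* Put $\eta=N^{-3/4}$. Let $x$ be a function of $W'$ such that w.h.p.
$$|x-\varrho|\le N^{-1/2},\qquad\operatorname{dist}(x,\operatorname{spec}H)\ge\eta.\tag{9}$$
Set $R=(x-H)^{-1}$ and $g_a=a^*(H-x-i\eta)^{-1}a$ for real vectors $a$. The spectral theorem and (9) give
$$|a^*Ra+g_a|\le\sqrt2\operatorname{Im}g_a,\qquad\|Ra\|^2\le2\eta^{-1}\operatorname{Im}g_a .$$
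Apply (F2a) to the columns of $J_0$, the $N+r$ possible columns of $J_1$, and their pairwise sums. By polarization, w.h.p. we have, uniformly over all these columns $a,a'$,
$$a^*(R-\Pi)a'=o(1),\qquad\|Ra\|^2\le1/\eta.\tag{10}$$

We claim that $\Gamma=J^*RJ$ has bounded norm w.h.p. Condition on $W'$ satisfying (10) and on $|\mathcal I|\le N^{0.08}$. Listed in random order, the positions in $\mathcal I$ form a uniform sample without replacement. At a cost of $o(1)$ in total variation, we may take all their row and column indices to be independent and uniform.

The diagonal of $\Gamma$ and the block $\Gamma_0=J_0^*RJ_0$ are bounded by (10). Every other entry has the form $a^*Ra'$, where $a'$ is a column of $J_1$, independent of $a$, with $\|\mathbb Ea'a'^*\|\le C/N$. Its second moment is therefore at most $C/(N\eta)=CN^{-1/4}$. There are $O(N^{0.16})$ such entries, so their total Hilbert–Schmidt norm is $o_P(1)$. This proves the claim.

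*Step 3: counting.* By (10), $\Gamma_0=J_0^*\Pi J_0+o(1)$ is positive definite with bounded inverse. The eigenvalues of $\Gamma_0^{1/2}\Theta_0\Gamma_0^{1/2}$ are within $o(1)$ of the nonzero eigenvalues of
$$\Pi^{1/2}\mathcal H(D_0)\Pi^{1/2}=\mathcal H(M_0).$$
So exactly $k$ of them exceed $1$, and $I-\Theta_0\Gamma_0$ has a bounded inverse.

The whole space is the direct sum of $\ker J_0^*$ and the range of $RJ_0$. These summands are orthogonal for both quadratic forms $H-x$ and $H+\mathcal H(D_0)-x$. On the first summand the forms coincide. On the second their matrices are $-\Gamma_0$ and $\Gamma_0\Theta_0\Gamma_0-\Gamma_0$. By Sylvester's law of inertia, adding $\mathcal H(D_0)$ increases the number of eigenvalues above $x$ by exactly $k$.

For $0\le t\le1$,
$$\det\big(x-H-\mathcal H(D_0+tD_1)\big)=\det(x-H)\,\det\big(I-\operatorname{diag}(\Theta_0,t\Theta_1)\Gamma\big).$$
At $t=0$ the last matrix is block triangular with a bounded inverse. It changes by $o_P(1)$ as $t$ varies. So w.h.p. no eigenvalue crosses $x$, and
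$$\#\{i:\mathrm{sv}_i(W'+D_0+D_1)>x\}=k+\#\{i:\mathrm{sv}_i(W')>x\}.\tag{11}$$

*Step 4: choice of $x$.* By (F2b), condition (9) holds for $x_1=\varrho+N^{-1/2}$ and for $x_2=\|W'\|+\eta$. Since $\eta N^{0.03}=o(N^{-0.7})$, it also holds for some $x_3\in[\|W'\|-N^{-0.7},\|W'\|)$.

By (11), the matrix $W'+D_0+D_1$ satisfies $\mathrm{sv}_k>x_1$ and $x_3<\mathrm{sv}_{k+1}\le x_2$. The same argument with $D_0=0$ gives $x_3<\|W'+D_1\|\le x_2$. Now use (8). $\square$

We apply the lemma to (5), conditionally on $X$. For $\widehat A$ we have $D_0=OA$ and
$$M_0^*M_0=\frac{z_X}d\,A^*\big(I+z_XG(z_X)\big)A .$$
By Proposition 3.2, polarization and (2), the nonzero eigenvalues of this matrix are $\theta_j^2z_*\kappa/d+o_P(1)$. By Lemma 3.1 they converge to $\theta_j^2/\bar\theta_A^2$.

For $\widehat Y$ we have $D_0=XA/\sqrt r$ and $M_0^*M_0=(cd)^{-1/2}A^*SA$. By Proposition 3.2, $\|D_0\|$ is bounded w.h.p., and the nonzero eigenvalues converge in probability to $\theta_j^2/\bar\theta_Y^2$.

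In both cases the hypotheses of Lemma 3.4 hold w.h.p. Since $N^{-0.7}=o(N^{-2/3})$, the theorem follows. $\square$

## 4. Conclusion

The noise and the predictors affect the largest singular value of $\widehat A$ in different ways. Large noise entries create outliers, and this leads to the exponent $4$. Large predictor entries move the spectral edge. Its bias reaches the Tracy–Widom scale at the exponent $10/3$, and its fluctuations reach that scale at $8/3$. Because the design is observed, centering at $E_X$ removes both effects, and the resulting rank selection rule needs only a finite variance of the predictors.

We have not treated signals exactly at the threshold. We have also excluded the case $N/p\to1$, as does the theorem of Johnstone [11] on which the Gaussian result for $\widehat A$ rests.

## Appendix A. The resolvent of the design

We prove Proposition 3.2, working first at a nonreal $z$ with $\eta=|\operatorname{Im}z|$. The letter $K$ denotes a quantity $C\eta^{-n}$, where $C$ and $n$ do not depend on $N$ or on $z$ in a bounded set. The symbol $\varepsilon_N$ denotes a deterministic quantity that is at most $K$ and tends to zero for each fixed $z$. Primes denote derivatives in $z$.

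Let $\mathbf x^*$ be the first row of $X/\sqrt N$, and put
$$B=(S-\mathbf x\mathbf x^*-z)^{-1},\qquad Q=\mathbf x^*B\mathbf x,\qquad w=\frac1{1+Q}.$$
We use the standard relations
$$G=B-wB\mathbf x\mathbf x^*B,\qquad\operatorname{Tr}(B-G)=Q'w,\qquad|w|\le\frac{|z|}\eta,\qquad|Q'w|\le\frac1\eta.\tag{12}$$

**Lemma A.1.** *For deterministic unit vectors $u$ and fixed nonreal $z$, the quantities $Q-cm$, $u^*Gu-m$, $u^*Bu-m$ and $u^*Su-1$ tend to zero in $L^1$.*

**Proof.** Split $\xi$ into a bounded centered part and a remainder of small variance. This shows that the variables $|\sum_ja_jX_{1j}|^2$ with $\|a\|\le1$ are uniformly integrable. The weak law of large numbers then gives the claim for $u^*Su$.

The off-diagonal part of $Q$ has second moment at most $K/N$. By truncation, its diagonal part differs from $N^{-1}\operatorname{Tr}B$ by $o(1)$ in $L^1$. So (F3) and (12) give the claim for $Q$.

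By (12), $|u^*(G-B)u|\le K\min(1,|u^*B\mathbf x|^2)$. By uniform integrability, this has second moment $o(1/N)$. The Efron–Stein inequality over the rows gives $\operatorname{Var}(u^*Gu)\to0$. Using uniform integrability again,
$$1+z\,\mathbb Eu^*Gu=\mathbb Eu^*SGu=N\,\mathbb E\big[(u^*\mathbf x)(\mathbf x^*Bu)w\big]=\frac{\mathbb Eu^*Gu}{1+cm}+o(1).$$
Since $(1+cm)^{-1}-z=1/m$ by (2), the remaining claims follow. $\square$

From now on $z\in\partial\mathbb D$. Write $\mathbf x=xe_1+\mathbf x_0$, where $x=\xi/\sqrt N$ is the first coordinate, so that $y=\min(1,x^2)$. A subscript $0$ means that $x$ is replaced by zero. Put
$$g=e_1^*B\mathbf x_0,\qquad\gamma=|g|+|g'|,\qquad\Delta=\operatorname{Tr}G_0-\operatorname{Tr}G .$$
The variable $x$ is independent of $(B,\mathbf x_0)$, and $\mathbb E\gamma^2\le K/N$.

**Lemma A.2.** *We have $|w-w_0|\le K(y+\gamma\sqrt y)$. Moreover,*
$$|\Delta-h(x^2,z)|+\Big|B_{11}(w-w_0)+\frac{q^2x^2}{1+qx^2}\Big|\le\Xi\,y+K\gamma\sqrt y,\tag{13}$$
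*where $\Xi\in[0,K]$ depends only on $(B,\mathbf x_0)$ and tends to zero in probability.*

**Proof.** Let $\delta=Q-Q_0=2xg+x^2B_{11}$. Then
$$w-w_0=-\delta ww_0,\qquad\Delta=Q'w-Q_0'w_0=w(\delta'-Q_0'w_0\delta).\tag{14}$$
If $|x|\ge1$, both quantities are bounded by $K$, by (12). If $|x|<1$, both are bounded by $K(x^2+\gamma|x|)$. This proves the first claim. It also proves (13) with $K$ in place of $\Xi$.

Now let
$$V=|B_{11}-m|+|B_{11}'-m'|+|Q_0-cm|+|Q_0'-cm'|+\gamma .$$
Lemma A.1, the bound $\mathbb E|\delta|\le K/N$ and Cauchy's formula show that $V\to0$ in probability.

The number $1+Q$ differs from $(1+cm)(1+qx^2)$ by at most $CV(1+x^2)$. The latter product has modulus at least $(1+x^2)/2$, because $\operatorname{Re}m>0$ and $\operatorname{Re}q\ge1/2$. So when $V$ is below a small constant, we have, uniformly in $x$,
$$w=\frac{1+O(V)}{(1+cm)(1+qx^2)},\qquad w_0=\frac{1+O(V)}{1+cm}.$$
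Substitute these into (14) and use $q'=m'/(1+cm)^2$. The terms containing $x^2$ give the main terms of (13), with error $O(Vy)$. The terms containing $xg$ or $xg'$ are $O(\gamma|x|/(1+x^2))=O(\gamma\sqrt y)$. Thus we may take $\Xi=K\min(1,V)$. $\square$

**The fluctuations.** Put $M=\mathbb Em_N$. Setting $X_{11}$ to zero changes
$$\operatorname{Tr}G+\sum_{i,j}h(X_{ij}^2/N,z)$$
by $\Delta-h(x^2,z)$. All entries play the same role. So by the Efron–Stein inequality, (13) and independence, the variance of this expression is at most
$$2Np\big(\mathbb E\Xi^2\,\mathbb Ey^2+K\,\mathbb E\gamma^2\,\mathbb Ey\big)\le Np\,(\varepsilon_N\nu_N+KN^{-2}).$$
Also $|h(x^2,z)|\le Cy$. Therefore
$$\|m_N-M-L\|_{L^2}\le\varepsilon_N\sqrt{\nu_N}+\frac KN,\qquad\|L\|_{L^2}\le C\sqrt{\nu_N}.\tag{15}$$

**The mean.** Taking expectations in $\operatorname{Tr}SG=p+z\operatorname{Tr}G$ gives
$$c(1+zM)=\mathbb E[Qw]=1-\mathbb Ew .$$
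By exchangeability of the columns, $\mathbb E[Qw]=p\,\mathbb E[(xg+x^2B_{11})w]$. Hence
$$1+zM=N\,\mathbb E[xgw]+\mathbb E[B_{11}w_0]+\mathbb E[\xi^2B_{11}(w-w_0)].\tag{16}$$
Put $\rho_N=\sqrt{b_N/N}$. We estimate the three terms using Lemma A.2 and (3).

Since $\mathbb E[xgw_0]=0$, the first term has modulus at most
$$KN\big(\mathbb E\gamma\;\mathbb E|x|y+\mathbb E\gamma^2\;\mathbb Ex^2\big)\le K(\sqrt{\nu_N}+1/N)\le K\rho_N .$$

In the second term, replacing $w_0$ by $w$ costs $K/N$. Exchangeability then lets us replace $B_{11}$ by $p^{-1}\operatorname{Tr}B=m_N+O(K/N)$. By (15), the term equals
$$M\,\mathbb Ew+O(K\rho_N)=M(1-c-czM)+O(K\rho_N).$$

By (13) and $\mathbb E\xi^2\sqrt y\le(\mathbb E\xi^2y)^{1/2}$, the third term equals
$$-q^2\,\mathbb E\frac{\xi^4}{N+q\xi^2}+O(\varepsilon_Nb_N+K\rho_N).$$

With $\mathcal P(t)=czt^2+(z+c-1)t+1$, equation (16) becomes
$$\mathcal P(M)=-q^2\,\mathbb E\frac{\xi^4}{N+q\xi^2}+O(\varepsilon_Nb_N+K\rho_N).\tag{17}$$
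The roots of $\mathcal P$ are $m$ and $1/(czm)$. By conjugation we may assume $\operatorname{Im}z>0$. Then
$$\operatorname{Im}(zm)=\eta\int \frac{t}{|t-z|^{2}}\,\mathrm{MP}_c(dt)\ge\frac\eta C,$$
so the second root has imaginary part at most $-\eta/C$. Since $\operatorname{Im}M>0$, (17) gives $|M-m|\le Kb_N$.

It follows that $\mathcal P(M)=\partial_t\mathcal P(m)(M-m)+O(Kb_N^2)$. Differentiating $\mathcal P(m)=0$ in $z$ gives $q'\,\partial_t\mathcal P(m)=-q$. Therefore
$$|M-m-\mathcal B|\le\varepsilon_Nb_N+K\rho_N.\tag{18}$$
Here $\rho_N=O(1/N)$ if $\mathbb E\xi^4<\infty$, and $\rho_N=o(b_N)$ otherwise.

**Passage to the real axis.** We use the classical device of a weighted Cauchy integral. Let $z_1,z_2$ be the real points of $\partial\mathbb D$, and let $n$ be an integer exceeding all the exponents in the quantities $K$ above. The polynomial $\varphi(z)=((z-z_1)(z-z_2))^n$ satisfies $|\varphi|\le C\eta^n$ on $\partial\mathbb D$. Define
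$$(\Lambda F)(t)=\frac1{2\pi i\,\varphi(t)}\oint_{\partial\mathbb D}\frac{\varphi(z)F(z)}{z-t}\,dz,
\qquad\text{so that}\qquad\sup_{\mathbb D'}|\Lambda F|\le C\oint_{\partial\mathbb D}\eta^n|F|\,|dz| .$$
The operator $\Lambda$ reproduces functions analytic near $\mathbb D$. These include $m$, $\mathcal B$ and $L$. By (F3), w.h.p. they also include $m_N$ and $u^*Gu$.

Set $\bar m_N=\Lambda M$. This function is deterministic and analytic, and it is real on the real axis because $M(\bar z)=\overline{M(z)}$. Apply $\Lambda$ to the functions estimated in (15) and (18), and to $u^*Gu-m$. Dominated convergence and Markov's inequality give the uniform estimates of Proposition 3.2. The bound $\mathcal B=O(b_N)$ follows from $\operatorname{Re}q\ge1/2$ and (3), and the claim about $u^*Su$ is part of Lemma A.1. $\square$
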